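# Embedding Multi-label Concept Classes in Maximum Classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Samei, Semukhin, Yang and Zilles showed that multi-label maximum classes of dimension $d$ compress to $d$ examples whenever the notion of dimension has the reduction property, as the Graph-dimension does. They also found a class of Graph-dimension 1 that lies in no maximum class of dimension 1. This paper asks how large a dimension is needed to place a finite class inside a maximum class, for notions with the reduction property. For classes with $n$ concepts and $k$ labels, dimension $n-\lceil n/k\rceil$ always suffices, and we prove a matching lower bound when $k$ is a prime power. For classes of Graph-dimension 1, the worst case is exactly $k-1$, for every $k\ge 2$. The upper bounds come from a construction of maximum classes by degrees of determinants. For two labels, it gives maximum classes of VC-dimension $d$ and dual VC-dimension $2d+1$ for every $d$, answering two questions of Chase et al. (2024). We also show that every finite class of pseudo-dimension 1 lies in a maximum class of pseudo-dimension 1, which Samei et al. left open.

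**Keywords:** multi-label concept class, maximum class, reduction property, sample compression, dual VC-dimension

## 1. Introduction

A sample compression scheme for a concept class also works for its subclasses. Floyd and Warmuth (1995) constructed schemes of size $d$ for binary *maximum* classes of VC-dimension $d$, the classes that meet Sauer's bound. One can therefore compress a class by embedding it in a maximum class of small dimension. In VC-dimension 1, such an embedding never needs to raise the dimension (Welzl and Woeginger, 1987).

Samei et al. (2014) extended the Floyd–Warmuth scheme to multi-label classes. Their theorem covers every notion of dimension that is defined by spanning families of label mappings and has the *reduction property*. The main example is the Graph-dimension. They observed, however, that the embedding step already fails for the class $\{00,11,22\}$, which has Graph-dimension 1 and lies in no maximum class of that dimension. This example has three concepts, three labels and dimension 1. We ask what it becomes when there are more concepts or more labels.

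The closest earlier work concerns two labels. Rubinstein et al. (2015) found classes for which an embedding must double the VC-dimension. Chase et al. (2024) obtained an exponential increase by proving that ample classes of VC-dimension $d$, which include maximum classes, have dual VC-dimension at most $2d+1$. It follows that some binary classes with $n$ concepts need dimension $\lfloor n/2\rfloor$. Their examples attain $2d+1$ for $d=1$ and reach $d+1$ in general, and they asked whether $2d+1$ is always attained. For larger label sets, Chepoi and Maat (2026) study analogues of ample classes, and Hanneke et al. (2026) propose the study of maximum classes for the DS dimension. Neither of these notions is considered here.

All instance spaces and label sets in this paper are finite. Our contributions are as follows.

1. We give a general construction of multi-label maximum classes (Section 3). Suppose that every label in a class is determined by which of several inner products in $\mathbb R[t]^{D+1}$ has the largest degree. Then the class lies in a maximum class of dimension at most $D$. Real hyperplane arrangements play a similar role for two labels (Gärtner and Welzl, 1994).

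2. We prove that every class with $n$ concepts and $k$ labels lies in a maximum class of dimension at most
$$n-\lceil n/k\rceil .$$
If $k$ is a prime power and the notion of dimension has the reduction property, this value is necessary, even if additional labels may be used (Section 5). It is then necessary for almost all classes with $n$ concepts, as the number of instances grows. For other $k$, our lower bound is $n-\lceil n/q\rceil$, where $q$ is the largest prime power below $k$. We do not close this gap.

3. For $k=2$, the construction gives maximum classes of VC-dimension $d$ whose dual VC-dimension and Radon number equal $2d+1$. This answers Open Questions 2 and 3 of Chase et al. (2024).

4. We show that every class of Graph-dimension 1 with $k$ labels lies in a maximum class of dimension at most $k-1$. Under the reduction property this is optimal for every $k$ (Section 6). Pollard's pseudo-dimension lacks the reduction property, and for it dimension 1 suffices. This answers the embedding question in Section 9.2 of Samei et al. (2014).

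Our lower bounds limit what the compression theorem for maximum classes can deliver through embeddings. They are not lower bounds for arbitrary compression schemes.

## 2. Preliminaries

Let $[n]=\{1,\dots,n\}$. Let $X$ be a set of $m\ge1$ instances, where $x\in X$ has the label set $L_x=\{0,\dots,N_x\}$ with $N_x\ge 1$. A *concept class* is a nonempty set $C\subseteq\prod_{x\in X}L_x$. It *uses at most $k$ labels* if $|\{c(x): c\in C\}|\le k$ for every $x$. The sets $L_x$ themselves may be larger.

For $Y\subseteq X$, write $C|_Y$ for the restriction of $C$ to $Y$, and put
$$\Phi_D(Y)=\sum_{U\subseteq Y,\ |U|\le D}\ \prod_{x\in U}N_x .$$
For $T\subseteq X$, the *reduction* $C^T$ consists of the labelings of $X\setminus T$ all of whose extensions to $X$ belong to $C$.

**Definition 1** *A* notion of dimension *$\Psi$ assigns to each label set $L$ a family of mappings $L\to\{0,1\}$ that spans $\mathbb R^L$. The dimension $\mathrm{VCD}_\Psi(C)$ is the largest VC-dimension of a binary class obtained from $C$ by applying one such mapping at each instance. The class $C$ is* $\Psi$-maximum of dimension $D$ *if $\mathrm{VCD}_\Psi(C)=D$ and $|C|=\Phi_D(X)$.*

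*The notion $\Psi$ has the* reduction property *if, for every $\Psi$-maximum class $C$ and every instance $x$, each element of $C|_{X\setminus\{x\}}$ has either one or $N_x+1$ extensions in $C$.*

Indicators of single labels give the Graph-dimension. The mappings $l\mapsto \mathbf 1[l\ge j]$ give Pollard's pseudo-dimension. A spanning family always separates distinct labels.

We use the following results. Statement and section numbers for Samei et al. refer to the extended version of their paper.

**Theorem 2** (Gurvits, 1997; Samei et al., 2014, Corollary 8, Theorems 18 and 44)

1. *If $\mathrm{VCD}_\Psi(C)\le D$, then $|C|\le\Phi_D(X)$.*
2. *Suppose that $\Psi$ has the reduction property, $m\ge2$, and $C$ is $\Psi$-maximum of dimension $D\ge1$. Then $C^{\{x\}}$ is $\Psi$-maximum of dimension $D-1$ for every $x$.*
3. *The Graph-dimension has the reduction property.*

We do not use the construction of tight schemes in that paper, whose analysis was shown to be incorrect by Chalopin et al. (2022).

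**Definition 3** *The* embedding dimension *$\mathrm{emb}_\Psi(C)$ is the least dimension of a $\Psi$-maximum class $M$ with $C\subseteq M\subseteq\prod_x L_x$.*

The whole product is maximum, so $\mathrm{emb}_\Psi(C)\le m$.

A family $B\subseteq 2^V$ shatters at least $|B|$ subsets of $V$ (Pajor, 1985). It is *ample* if it shatters exactly $|B|$ subsets. Its *cube complex* is the union of those faces of $[0,1]^V$ whose vertices are all indicator vectors of members of $B$. The dimension of this complex is at most the VC-dimension of $B$.

**Theorem 4** (see Chalopin et al., 2022, Theorem 3.1 and Proposition 4.12) *A nonempty intersection of an ample class with a subcube is ample. The cube complex of a nonempty ample class is contractible.*

Finally, we need a theorem of Borsuk–Ulam type.

**Theorem 5** (special case of Clapp and Puppe, 1991, Theorem 6.4; see also Volovikov, 2000) *Let $G=(\mathbb Z/p)^a$, where $p$ is prime and $a\ge1$, and let $N\ge1$. Let $\mathbb S$ be the unit sphere of an orthogonal representation of $G$, with $\dim\mathbb S\ge N$. Let $Z$ be an invariant open subset of a compact polyhedron on which $G$ acts continuously. Suppose that neither $\mathbb S$ nor $Z$ has a point fixed by all of $G$, and that $H^j(Z;\mathbb F_p)=0$ for all $j\ge N$. Then there is no continuous $G$-equivariant map $\mathbb S\to Z$.*

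## 3. Maximum Classes from Degree Representations

This section gives the construction behind both general upper bounds. We write $\langle p,v\rangle=\sum_i p_iv_i$ and use the convention $\deg 0=-\infty$.

**Definition 6** *A* degree representation of rank $D+1$ *of $C$ consists of vectors $p_c,v_{x,l}\in\mathbb R[t]^{D+1}$, for $c\in C$, $x\in X$ and $l\in L_x$, such that*
$$\deg\langle p_c,v_{x,c(x)}\rangle>\deg\langle p_c,v_{x,l}\rangle\qquad\text{whenever } l\ne c(x). \tag{1}$$

**Theorem 7** *Suppose that $C$ has a degree representation of rank $D+1$, and $D\le m$. Then $C$ is contained in a class that is $\Psi$-maximum of dimension $D$ for every notion $\Psi$.*

On each set of $D+1$ instances, we will select the labeling whose determinant has the largest degree. This way of selecting comes from the coherent matching fields of Sturmfels and Zelevinsky (1993). Related uses of leading terms of determinants appear in Dress and Wenzel (1992) and Conca et al. (2015). The proof below does not rely on their results.

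We start with a counting lemma, whose binary version is familiar (see, e.g., Rubinstein et al., 2009).

**Lemma 8** *Let $0\le D\le m$. If $M^S\neq\emptyset$ for every $S\subseteq X$ of size $D$, then $|M|\ge\Phi_D(X)$.*

**Proof** The claim is clear for $D=0$ and for $D=m$. Otherwise, fix $x\in X$ and put $X'=X\setminus\{x\}$. On $X'$, the class $M|_{X'}$ satisfies the hypothesis with $D$, and $M^{\{x\}}$ satisfies it with $D-1$. Induction on $m$ gives
$$|M|\ \ge\ \big|M|_{X'}\big|+N_x\big|M^{\{x\}}\big|\ \ge\ \Phi_D(X')+N_x\Phi_{D-1}(X')=\Phi_D(X).\qquad■$$

Now fix a degree representation of rank $D+1\le m$. We modify it in two steps.

First, choose distinct real numbers $\alpha_x$, for $x\in X$, and an integer $E\ge1$ larger than the degree of every entry of every $p_c$. Replace $v_{x,l}$ by
$$t^Ev_{x,l}+(1,\alpha_x,\dots,\alpha_x^D).$$
If the left side of (1) was $\delta\ge0$, it becomes $E+\delta$, and the right side becomes at most $E+\delta-1$. So (1) still holds. Moreover, any $D+1$ vectors $v_{x,l}$ with distinct instances now have a nonzero determinant, because its constant term is a Vandermonde determinant.

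Second, introduce an indeterminate $y_{x,l}$ for each pair $(x,l)$. Give $t$ weight 1 and $y_{x,l}$ a weight $\omega_{x,l}\in(0,1)$, where 1 and the numbers $\omega_{x,l}$ are linearly independent over $\mathbb Q$. Let the degree of a polynomial be the largest weight of one of its monomials. Extend this to the field $\mathbb K$ of real rational functions in all the indeterminates by $\deg(f/g)=\deg f-\deg g$. Degrees add under multiplication, and a sum with a unique term of largest degree is nonzero.

Put $u_{x,l}=y_{x,l}v_{x,l}$. For a set $Y$ of $D+1$ instances and a labeling $z$ of $Y$, consider the number
$$\deg\det\big(u_{x,z(x)}\big)_{x\in Y}.$$
It is an integer plus $\sum_{x\in Y}\omega_{x,z(x)}$, so different labelings give different numbers. Let $z_Y$ be the unique labeling that maximizes it.

For $p\in\mathbb K^{D+1}$, say that a label $l$ *wins at $x$ for $p$* if $\deg\langle p,u_{x,l}\rangle>\deg\langle p,u_{x,l'}\rangle$ for all $l'\ne l$.

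**Lemma 9** *For every nonzero $p\in\mathbb K^{D+1}$ and every $Y\subseteq X$ of size $D+1$, there is an $x\in Y$ at which $z_Y(x)$ wins for $p$.*

**Proof** Suppose not. For each $x\in Y$, choose $l(x)\ne z_Y(x)$ with
$$\deg\langle p,u_{x,l(x)}\rangle\ge\deg\langle p,u_{x,z_Y(x)}\rangle .$$
Let $\lambda_x=\langle p,u_{x,z_Y(x)}\rangle/\langle p,u_{x,l(x)}\rangle$ if the numerator is nonzero, and $\lambda_x=0$ otherwise. Then $\deg\lambda_x\le 0$, and the $D+1$ vectors
$$u_{x,z_Y(x)}-\lambda_xu_{x,l(x)},\qquad x\in Y,$$
lie in the kernel of $\langle p,\cdot\rangle$. Their determinant is therefore zero.

Expand this determinant multilinearly. One term is the determinant belonging to $z_Y$. Every other term is the determinant of a different labeling, multiplied by a factor of degree at most 0. The first term thus has strictly the largest degree, so the sum is nonzero. This is a contradiction. ■

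**Proof of Theorem 7.** If $D=m$, take the whole product. Otherwise, define
$$M=\Big\{c\in\prod_xL_x:\ \text{for each } Y \text{ of size } D+1 \text{ there is } x\in Y \text{ with } c(x)=z_Y(x)\Big\}.$$

*The class $M$ contains $C$.* Let $c\in C$. The two sides of (1) differ by at least 1, and any two weights $\omega_{x,l}$ differ by less than 1. So $c(x)$ wins for $p_c$ at every $x$. Since $p_c\ne0$, Lemma 9 gives $c\in M$.

*Its dimension is at most $D$.* Take $Y$ of size $D+1$ and arbitrary mappings $\psi_x:L_x\to\{0,1\}$. No concept of $M$ is mapped to the pattern $\big(1-\psi_x(z_Y(x))\big)_{x\in Y}$. Hence $\mathrm{VCD}_\Psi(M)\le D$ for every $\Psi$.

*Its size is at least $\Phi_D(X)$.* Let $S\subseteq X$ have size $D$. The $D$ linear equations
$$\Big\langle p,\sum_{l\in L_x}u_{x,l}\Big\rangle=0,\qquad x\in S,$$
have a nonzero solution $p\in\mathbb K^{D+1}$. No label wins for $p$ at an instance of $S$, since a winner would make the corresponding sum nonzero. Label each $x\notin S$ by its winner if it has one, and arbitrarily otherwise. For every $Y$, the instance supplied by Lemma 9 lies outside $S$ and has received the label $z_Y(x)$. So every extension of this labeling belongs to $M$. Thus $M^S\ne\emptyset$, and Lemma 8 applies.

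By Theorem 2(1), we conclude that $|M|=\Phi_D(X)$ and $\mathrm{VCD}_\Psi(M)=D$. ■

**Example 1** *The class $\{000,111,222\}$ has a representation of rank 3. Take both $v_{x,l}$ and the vector of the constant concept $l$ to be the $l$th unit vector. A maximum class of dimension 2 containing it is*
$$\{c\in\{0,1,2\}^3:\ c(x_1)=0\ \text{ or }\ c(x_2)=1\ \text{ or }\ c(x_3)=2\}.$$
*It has $27-8=19=1+3\cdot2+3\cdot4$ concepts.*

## 4. The Reduction Property and Ample Classes

For the lower bounds, we associate a contractible complex with a multi-label maximum class. Throughout this section, $\Psi$ has the reduction property and $M$ is $\Psi$-maximum of dimension $D<m$. Repeated use of Theorem 2(2) gives
$$|M^T|=\Phi_{D-|T|}(X\setminus T)\qquad\text{for } |T|\le D. \tag{2}$$

The first lemma shows that $M$ has labelings $z_Y$ like those of Section 3.

**Lemma 10** *For every $Y\subseteq X$ of size $D+1$, there is a labeling $z_Y$ of $Y$ that agrees with each concept of $M$ on at least one instance.*

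**Proof** For $x\in Y$, the class $M^{Y\setminus\{x\}}$ has exactly one element, by (2). Let $z_Y(x)$ be the label of that element at $x$. Then $M|_Y$ contains every labeling of $Y$ that agrees with $z_Y$ somewhere. The number of these labelings is
$$\prod_{x\in Y}(N_x+1)-\prod_{x\in Y}N_x=\Phi_D(Y).$$
By Theorem 2(1), $M|_Y$ contains no others. ■

Let $V=\{(x,l):x\in X,\ l\in L_x\}$, and regard labelings of subsets of $X$ as subsets of $V$. We collect the reductions of $M$ in one binary class:
$$M^+=\bigcup_{|T|\le D}M^T\ \subseteq\ 2^V .$$

**Lemma 11** *The class $M^+$ is ample and has VC-dimension at most $D$.*

**Proof** Let $\mathcal S$ be the family of all labelings of at most $D$ instances. By (2),
$$|M^+|=\sum_{|U|\le D}\ \sum_{T\subseteq U}\ \prod_{x\in U\setminus T}N_x=\sum_{|U|\le D}\ \prod_{x\in U}(N_x+1)=|\mathcal S| .$$
By Pajor's inequality, it suffices to show that every shattered set belongs to $\mathcal S$.

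A shattered set cannot contain two pairs with the same instance, because no member of $M^+$ does. It remains to exclude a shattered labeling $z$ of a set $Y$ of size $D+1$. If there were one, some $u\in M^T$ would satisfy
$$u\cap z=\{(x,z(x)):\ x\in Y,\ z(x)\ne z_Y(x)\}.$$
Consider $x\in Y\setminus T$. If $z(x)\ne z_Y(x)$, then $u(x)=z(x)$. If $z(x)=z_Y(x)$, then $u(x)\ne z(x)$. In both cases $u(x)\ne z_Y(x)$. Extend $u$ to $X$, choosing labels different from those of $z_Y$ on $T\cap Y$. The result is a concept of $M$ that disagrees with $z_Y$ on all of $Y$, contrary to Lemma 10. ■

Let $\Delta(C)$ be the simplex of probability distributions on $C$. The face-by-face extension in the next proof is the one used for binary classes by Chase et al. (2024, Proposition 11).

**Proposition 12** *Let $C\subseteq M$. There are a contractible cube complex $K\subseteq[0,1]^V$ of dimension at most $D$ and a continuous map $F:\Delta(C)\to K$ with the following properties.*

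1. *For each $\kappa\in K$, at most $D$ instances $x$ satisfy $\kappa(x,l)=0$ for all $l\in L_x$.*
2. *If no concept in the support of $\mu$ has label $l$ at $x$, then $F(\mu)(x,l)=0$.*

**Proof** Let $K$ be the cube complex of $M^+$. By Lemma 11 and Theorem 4, it is contractible and has dimension at most $D$. A point $\kappa\in K$ is coordinatewise at least the smallest vertex of a cube containing it. That vertex labels all but at most $D$ instances. This proves the first property.

For nonempty $A\subseteq C$, let $V_A=\bigcup_{c\in A}c$, and let $K_A$ be the cube complex of $M^+\cap2^{V_A}$. This class contains $A$, so $K_A$ is contractible by Theorem 4. Also, $K_{A'}\subseteq K_A$ whenever $A'\subseteq A$.

We define $F$ on the faces $\Delta(A)$ by induction on $|A|$, so that $F(\Delta(A))\subseteq K_A$. Each vertex $c$ is sent to its indicator vector. For a larger face, the boundary has already been mapped into $K_A$, and the map extends to the whole face because $K_A$ is contractible. Points of $K_A$ vanish outside $V_A$, which proves the second property. ■

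## 5. Embedding Classes with $n$ Concepts

The classes that are hardest to embed are those in which every assignment of labels to the concepts occurs repeatedly.

**Definition 13** *A class $C=\{c_1,\dots,c_n\}$ is* $k$-rich *if, for every $\chi:[n]\to\{0,\dots,k-1\}$, there are at least $n$ instances $x$ with $c_i(x)=\chi(i)$ for all $i\in[n]$.*

For example, one can take exactly $n$ instances for each $\chi$. The goal of this section is the following result.

**Theorem 14** *Let $k\ge2$, and let $C$ have $n$ concepts.*

1. *If $C$ uses at most $k$ labels, then $\mathrm{emb}_\Psi(C)\le n-\lceil n/k\rceil$ for every notion $\Psi$.*
2. *If $k$ is a prime power, $C$ is $k$-rich and $\Psi$ has the reduction property, then $\mathrm{emb}_\Psi(C)\ge n-\lceil n/k\rceil$.*

### 5.1 The Upper Bound

Identify $\mathbb R[t]^{D+1}$ with the polynomials $v(s)$ of degree at most $D$ in a new variable $s$, with coefficients in $\mathbb R[t]$. Then
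$$\langle(1,\tau,\dots,\tau^D),v\rangle=v(\tau)\qquad\text{for } \tau\in\mathbb R[t]. \tag{3}$$

**Proof of Theorem 14(1).** Put $D=n-\lceil n/k\rceil$. Since $\mathrm{emb}_\Psi(C)\le m$, we may assume $D\le m$. Let $p_{c_i}=(1,i,\dots,i^D)$.

Fix an instance $x$. List the labels used at $x$ as $l_1,\dots,l_h$, starting with a most frequent one, and let $I_j=\{i:c_i(x)=l_j\}$. As $h\le k$, we have $|I_1|\ge\lceil n/k\rceil$. Define
$$v_{x,l_j}(s)=t^{h-j}\prod_{i\in I_{j+1}\cup\dots\cup I_h}(s-i),$$
and let $v_{x,l}=0$ for unused labels. These polynomials have degree at most $n-|I_1|\le D$ in $s$.

Let $i\in I_j$. For $j'<j$ we have $v_{x,l_{j'}}(i)=0$. For $j'\ge j$, the value $v_{x,l_{j'}}(i)$ has degree $h-j'$ in $t$. The degree is therefore largest exactly at the label $l_j=c_i(x)$. By (3), this is a degree representation of rank $D+1$, and Theorem 7 applies. ■

### 5.2 The Lower Bound

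For $k=2$, the bound follows from the theorem of Chase et al. (2024), which concerns two distributions with disjoint supports. For $k$ labels we consider $k$ distributions whose supports have no common element. Configurations of this kind go back to Sarkaria (1991).

For a space $K$, let $Z_k(K)$ be the product $K^k$ with the diagonal $\{(\kappa,\dots,\kappa):\kappa\in K\}$ removed.

**Lemma 15** *Let $D\ge1$, and let $K$ be a contractible compact polyhedron of dimension at most $D$. Then $H^j(Z_k(K);\mathbb F_p)=0$ for all $j\ge kD$ and all primes $p$.*

**Proof** The polyhedron $K^k$ is contractible and has dimension at most $kD$. Triangulate it so that the diagonal is a full subcomplex. Then $Z_k(K)$ deformation retracts onto the subcomplex $Z'$ spanned by the remaining vertices.

The complex $Z'$ has no simplices of dimension above $kD$. A nonzero $kD$-cycle of $Z'$ would be a cycle of $K^k$ that is not a boundary, which contradicts contractibility. So the homology of $Z'$ over $\mathbb F_p$ vanishes in all degrees $j\ge kD$, and hence so does its cohomology. ■

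**Proof of Theorem 14(2).** The claim is trivial for $n=1$, so let $n\ge2$. Let $M\supseteq C$ be $\Psi$-maximum of dimension $D$. Then $D\ge1$. We may assume $D<n$, and then $D<m$ by richness. Take $K$ and $F$ from Proposition 12. Write $k=p^a$, and identify the labels $0,\dots,k-1$ with the elements of $G=(\mathbb Z/p)^a$.

*Step 1.* Let $\mu_l\in\Delta(C)$, for $l\in G$, be distributions such that no concept lies in all their supports. We claim that the points $F(\mu_l)$ are not all equal.

For each $i\in[n]$, choose $\chi(i)\in G$ with $\mu_{\chi(i)}(c_i)=0$. Let $x$ be an instance with $c_i(x)=\chi(i)$ for all $i$. For $l\in G$, no concept in the support of $\mu_l$ has label $l$ at $x$, so $F(\mu_l)(x,l)=0$. For a label $l\ge k$, the coordinate $(x,l)$ vanishes on the whole image of $F$.

A common value $\kappa$ of the points $F(\mu_l)$ would thus satisfy $\kappa(x,l)=0$ for all $l\in L_x$. There are at least $n>D$ such instances $x$, contrary to Proposition 12(1).

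*Step 2.* Let $W$ be the space of real matrices $(w_{l,i})_{l\in G,\,i\in[n]}$ whose row sums and column sums are all zero. It has dimension $(k-1)(n-1)$. The group $G$ acts on $W$ by translating the row index. A fixed matrix has constant columns and is therefore zero. So the unit sphere $\mathbb S$ of $W$ has no fixed point.

For $w\in\mathbb S$, put $b_i=-\min_l w_{l,i}$ and $b=\sum_ib_i$. Each column sums to zero, so $b_i\ge0$, with strict inequality for every nonzero column. Hence $b>0$. Define
$$\mu_l^w(c_i)=\frac{w_{l,i}+b_i}{b}.$$
Each row of $w$ sums to zero, so $\mu^w_l\in\Delta(C)$. For every $i$, a row $l$ attaining the minimum of column $i$ has $\mu_l^w(c_i)=0$. By Step 1,
$$w\longmapsto\big(F(\mu_l^w)\big)_{l\in G}$$
maps $\mathbb S$ into $Z_k(K)$. This map is continuous, and it is equivariant when $G$ permutes the factors of $K^k$ by translation.

*Step 3.* The fixed points of $G$ in $K^k$ are exactly the points of the diagonal, so $Z_k(K)$ has none. Lemma 15 and Theorem 5, with $N=kD$, imply $\dim\mathbb S<kD$. This says that $(k-1)(n-1)\le kD$. As $D$ is an integer,
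$$D\ \ge\ n-1-\Big\lfloor\frac{n-1}{k}\Big\rfloor\ =\ n-\Big\lceil\frac nk\Big\rceil.\qquad■$$

**Corollary 16** *Let $\Psi$ have the reduction property, let $k\ge2$, and let $q$ be the largest prime power with $q\le k$. Let $e_\Psi(n,k)$ be the largest embedding dimension of a class with $n$ concepts and label sets $\{0,\dots,k-1\}$, over any number of instances. Then*
$$n-\lceil n/q\rceil\ \le\ e_\Psi(n,k)\ \le\ n-\lceil n/k\rceil .$$
*If $k$ is a prime power and $n$ is fixed, the proportion of $n$-element subsets of $\{0,\dots,k-1\}^m$ with embedding dimension exactly $n-\lceil n/k\rceil$ tends to 1 as $m\to\infty$.*

**Proof** Theorem 14 permits unused labels, so its second part applies to a $q$-rich class with label sets of size $k$. This gives the inequalities. For the last claim, a uniformly random $n\times m$ matrix of labels contains each of the $k^n$ possible columns at least $n$ times with probability tending to 1. Its rows then form a $k$-rich class. ■

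### 5.3 The Dual VC-Dimension of Maximum Classes

The *dual VC-dimension* $\mathrm{VCD}^*(B)$ of a binary class $B$ is the largest $n$ for which there are $c_1,\dots,c_n\in B$ such that $(c_1(x),\dots,c_n(x))$ takes all $2^n$ values as $x$ varies.

The *hull* of $A\subseteq B$ consists of the concepts of $B$ that agree with $A$ wherever all members of $A$ agree. The *Radon number* $r(B)$ is the largest size of a subset of $B$ in which any two complementary nonempty parts have disjoint hulls. Chase et al. (2024, Theorems C and D) proved that
$$\mathrm{VCD}^*(B)\le r(B)\le2\,\mathrm{VCD}(B)+1 \tag{4}$$
for ample, and hence for maximum, classes. They asked whether each of the first two quantities can attain the third in every dimension.

**Corollary 17** *For every $d\ge1$, there is a binary maximum class $B$ with $\mathrm{VCD}(B)=d$ and $\mathrm{VCD}^*(B)=r(B)=2d+1$.*

**Proof** Let $C$ be a binary 2-rich class with $2d+1$ concepts. By Theorem 14(1), it lies in a maximum class $B$ of VC-dimension at most $d$. Richness gives $\mathrm{VCD}^*(B)\ge2d+1$. Now (4) forces all the stated equalities. ■

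## 6. Embedding Classes of Dimension 1

For classes of dimension 1, the embedding dimension is bounded independently of the number of concepts.

### 6.1 The Graph-Dimension

For $k=2$, the next result is the theorem of Welzl and Woeginger (1987). For $k=3$, it shows that the loss in the example of Samei et al. (2014) is the largest possible.

**Theorem 18** *Let $k\ge2$.*

1. *Suppose that $C$ uses at most $k$ labels and has dimension at most 1 for some notion, such as the Graph-dimension. Then $\mathrm{emb}_\Psi(C)\le k-1$ for every notion $\Psi$.*
2. *The class of the $k$ constant concepts on $m\ge k-1$ instances has Graph-dimension 1. Its embedding dimension is $k-1$ for every notion with the reduction property.*

Two sets *cross* if they intersect and neither contains the other. A family without crossing sets is *laminar*. A *label class* of $x$ is a nonempty set of the form $\{c\in C:c(x)=l\}$.

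**Lemma 19** *Under the assumptions of Theorem 18(1), there are families $\mathcal A_x$ of nonempty subsets of $C$, for $x\in X$, with the following properties.*

1. *The family $\mathcal A=\bigcup_x\mathcal A_x$ is laminar.*
2. *Each $\mathcal A_x$ has at most $k-1$ members, and each member is a union of label classes of $x$.*
3. *Of any two distinct label classes of $x$, some member of $\mathcal A_x$ contains exactly one.*

**Proof** See the appendix. ■

**Proof of Theorem 18.** For the first part, we may assume $m\ge k-1$. Take the families from Lemma 19, and choose distinct positive reals $\gamma_A$ for $A\in\mathcal A$. For $c\in C$ and $A\in\mathcal A$, put
$$\tau_c=\sum_{B\in\mathcal A,\ c\in B}\gamma_B\,t^{2|B|},\qquad \sigma_A=\sum_{B\in\mathcal A,\ B\supseteq A}\gamma_B\,t^{2|B|}.$$
By laminarity, each sum ranges over a chain of sets, so its exponents are distinct.

If $c\in A$, only proper subsets of $A$ contribute to $\tau_c-\sigma_A$. If $c\notin A$, the coefficient of $t^{2|A|}$ in $\tau_c-\sigma_A$ is either $-\gamma_A$ or $\gamma_B-\gamma_A$ for some $B\ne A$, and so it is nonzero. Hence
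$$\deg(\tau_c-\sigma_A)\le2|A|-2\ \text{ if } c\in A,\qquad \deg(\tau_c-\sigma_A)\ge2|A|\ \text{ if } c\notin A. \tag{5}$$

For a label $l$ used at $x$, define
$$v_{x,l}(s)=\prod_{A\in\mathcal A_x}f_{A,l}(s),\qquad f_{A,l}(s)=\begin{cases}t^{2|A|-1}&\text{if the label class of } l \text{ lies in } A,\\ s-\sigma_A&\text{otherwise.}\end{cases}$$
For unused labels, let $v_{x,l}=0$. These polynomials have degree at most $k-1$ in $s$.

Evaluate at $s=\tau_c$. By (5), for each $A\in\mathcal A_x$ the label $c(x)$ selects the one of the two possible factors that has strictly larger degree. By Lemma 19(3), any other used label selects the smaller factor for at least one $A$. In view of (3), the vectors $p_c=(1,\tau_c,\dots,\tau_c^{k-1})$ and $v_{x,l}$ form a degree representation of rank $k$. Theorem 7 gives $\mathrm{emb}_\Psi(C)\le k-1$.

For the second part, the indicator of a label at an instance equals 1 on at most one constant concept. So no two instances are shattered, and the Graph-dimension is 1. Suppose the constants lie in a $\Psi$-maximum class of dimension $D\le k-2$. Then $D<m$, and Lemma 10 gives a labeling of $D+1\le k-1$ instances that agrees somewhere with each of the $k$ constants. This is impossible. The first part supplies the matching upper bound. ■

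### 6.2 Pollard's Pseudo-dimension

The reduction property cannot be dropped from Theorem 18(2). The constant concepts have pseudo-dimension 1, and for that notion the Welzl–Woeginger theorem holds with any number of labels.

**Proposition 20** *Every class of pseudo-dimension at most 1 is contained in a class that is maximum of dimension 1 for the pseudo-dimension.*

**Proof** See the appendix. ■

## Bibliography

J. Chalopin, V. Chepoi, S. Moran, and M. K. Warmuth. Unlabeled sample compression schemes and corner peelings for ample and maximum classes. *Journal of Computer and System Sciences*, 127:1–28, 2022.

Z. Chase, B. Chornomaz, S. Hanneke, S. Moran, and A. Yehudayoff. Dual VC dimension obstructs sample compression by embeddings. In *COLT*, 2024. arXiv:2405.17120.

V. Chepoi and M. Maat. Ample sets in Cartesian products. arXiv:2607.04014, 2026.

M. Clapp and D. Puppe. Critical point theory with symmetries. *Journal für die reine und angewandte Mathematik*, 418:1–29, 1991.

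A. Conca, E. De Negri, and E. Gorla. Universal Gröbner bases for maximal minors. *International Mathematics Research Notices*, 2015(11):3245–3262, 2015.

A. Dress and W. Wenzel. Valuated matroids. *Advances in Mathematics*, 93:214–250, 1992.

S. Floyd and M. K. Warmuth. Sample compression, learnability, and the Vapnik-Chervonenkis dimension. *Machine Learning*, 21(3):269–304, 1995.

B. Gärtner and E. Welzl. Vapnik-Chervonenkis dimension and (pseudo-)hyperplane arrangements. *Discrete and Computational Geometry*, 12:399–432, 1994.

L. Gurvits. Linear algebraic proofs of VC-dimension based inequalities. In *EuroCOLT*, pages 238–250, 1997.

S. Hanneke, Q. Meng, S. Moran, and A. Shaeiri. An optimal Sauer lemma over $k$-ary alphabets. arXiv:2604.12952, 2026.

A. Pajor. *Sous-espaces $\ell_1^n$ des espaces de Banach*. Hermann, Paris, 1985.

B. I. P. Rubinstein, P. L. Bartlett, and J. H. Rubinstein. Shifting: one-inclusion mistake bounds and sample compression. *Journal of Computer and System Sciences*, 75(1):37–59, 2009.

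J. H. Rubinstein, B. I. P. Rubinstein, and P. L. Bartlett. Bounding embeddings of VC classes into maximum classes. In *Measures of Complexity*. Springer, 2015. arXiv:1401.7388.

R. Samei, P. Semukhin, B. Yang, and S. Zilles. Sample compression for multi-label concept classes. In *COLT*, pages 371–393, 2014. Cited here in its extended version of the same title.

K. S. Sarkaria. A generalized van Kampen–Flores theorem. *Proceedings of the American Mathematical Society*, 111:559–565, 1991.

B. Sturmfels and A. Zelevinsky. Maximal minors and their leading terms. *Advances in Mathematics*, 98:65–112, 1993.

A. Yu. Volovikov. On the index of $G$-spaces. *Sbornik: Mathematics*, 191(9):1259–1277, 2000.

E. Welzl and G. Woeginger. On Vapnik-Chervonenkis dimension one. Unpublished notes, 1987.

## Appendix A. Proofs for Section 6

**Proof of Lemma 19.** Fix $c_0\in C$ and a notion for which $C$ has dimension at most 1. Initially, let $\mathcal A_x$ consist of the nonempty sets
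$$\{c\in C:\ \psi(c(x))\ne\psi(c_0(x))\},$$
where $\psi$ ranges over the mappings of this notion on $L_x$. These sets are unions of label classes of $x$, and they separate those classes.

If $x\ne x'$, no member of $\mathcal A_x$ crosses a member of $\mathcal A_{x'}$. Indeed, $c_0$ lies outside both sets, so a crossing would produce all four binary patterns on $\{x,x'\}$.

We remove the remaining crossings by a standard uncrossing argument. If $A,A'\in\mathcal A_x$ cross, replace them by $A\cap A'$, $A\setminus A'$ and $A'\setminus A$. The new sets are unions of label classes. The family still separates the label classes, since $A$ and $A'$ are unions of new sets.

No crossing with a set $B\in\mathcal A_{x'}$, $x'\ne x$, is created. This is clear if $B$ is disjoint from $A\cup A'$. Otherwise we may assume that $B$ meets $A$, and there are two cases.

- If $B\supseteq A$, then $B$ meets $A'$ and is not contained in $A'$. So $B\supseteq A'$, and $B$ contains all three new sets.
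- If $B\subseteq A$, then $B$ does not contain $A'$. So $B$ is contained in $A'$ or disjoint from it, and $B$ lies in one of the three disjoint new sets.

Each replacement decreases the sum of the sizes of the sets. The process therefore ends, and the resulting family $\mathcal A$ is laminar.

Finally, for each $x$, select members of $\mathcal A_x$ one at a time, each separating two label classes not yet separated, and discard the others. Each selection strictly refines a partition of at most $k$ label classes. So at most $k-1$ members are selected. ■

**Proof of Proposition 20.** Let $C$ have pseudo-dimension at most 1, fix $c_0\in C$, and let $\mathcal E=\{(x,l):l\ne c_0(x)\}$. For any $c\in\prod_xL_x$, define
$$P(c)=\{(x,l)\in\mathcal E:\ c_0(x)<l\le c(x)\ \text{ or }\ c(x)\le l<c_0(x)\}.$$
The map $P$ is injective. Call the sets in its image *admissible*.

For $e\in\mathcal E$, let $A_e=\{c\in C:e\in P(c)\}$. Each $A_e$ is one side of a threshold and avoids $c_0$. Sets belonging to different instances do not cross, because the pseudo-dimension is at most 1. Sets belonging to the same instance are nested or disjoint.

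We build a rooted tree whose non-root nodes are the elements of $\mathcal E$. Write $\pi(e)$ for the set of non-root nodes on the path from the root to $e$, and let $\pi$ of the root be empty.

First consider the pairs $e=(x,l)$ with $A_e\neq\emptyset$. Order them by decreasing $|A_e|$, breaking ties by increasing $|l-c_0(x)|$ and then arbitrarily. Let the parent of $e$ be the last earlier $f$ with $A_f\supseteq A_e$, or the root if there is none. By laminarity,
$$\pi(e)=\{f:\ A_f\supseteq A_e\text{ and } f \text{ is not later than } e\}.$$
If this set contains $(x,l)$, it contains $(x,l')$ for every $l'$ strictly between $c_0(x)$ and $l$. It contains no pair on the other side of $c_0(x)$, since the two corresponding sets are disjoint. Hence $\pi(e)$ is admissible. Moreover, for $c\in C\setminus\{c_0\}$ we have $P(c)=\pi(e)$, where $e$ is the last element of $P(c)$.

Next attach the pairs $(x,l)$ with $A_{(x,l)}=\emptyset$, in order of increasing $|l-c_0(x)|$. Let $l^-$ be the label adjacent to $l$ in the direction of $c_0(x)$. Make $(x,l)$ a child of $(x,l^-)$, or of the root if $l^-=c_0(x)$. The path of the parent represents a concept with label $l^-$ at $x$, and the new node changes this label to $l$. So all paths remain admissible.

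Let $M$ consist of the concepts represented by the paths of all nodes, including the root. Then $C\subseteq M$ and
$$|M|=1+|\mathcal E|=1+\sum_xN_x=\Phi_1(X).$$
On $M$, each nonconstant threshold separates the subtree rooted at one node from the rest of the tree. Two such subtrees are nested or disjoint, so no two thresholds produce all four patterns. Thus $M$ has pseudo-dimension 1 and is maximum. ■
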